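\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf A Short Proof of Asymptotic Normality for Network
Difference-in-Differences with Double Negative Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Fu and Wang proposed a doubly robust difference-in-differences
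estimator for networks with unmeasured confounding. Their main theorem
asserts its asymptotic normality. We show that the theorem is false as
printed, correct it, and give a short, self-contained proof of the
corrected statement. The variance must account for the estimated treated
share, and the hypotheses need several repairs, each justified by a
counterexample. The proof discards the $o(n)$ units with large
neighborhoods and then uses one Taylor expansion. It invokes no central
limit theorem, and it replaces the H\"older-type denseness conditions of
the original by a bound on average neighborhood size. We also derive the
identification and double robustness results from a single identity.
\end{abstract}

\noindent{\it Keywords:} causal inference; central limit theorem;
$\psi$-dependence; confounding bridge.

\section{Introduction}

Policies applied to connected units are hard to evaluate. One unit's
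treatment can change the outcomes of others, and connected units often
share unobserved causes of treatment. Proximal causal inference addresses
the second problem through negative controls (Miao et al., 2018; Cui et
al., 2024; Egami and Tchetgen Tchetgen, 2024). Zhang, Fu and Wang (2026),
henceforth ZFW, combine it with the doubly robust
difference-in-differences (DID) method of Sant'Anna and Zhao (2020) and
with graph neural networks (GNNs). Their main result, Theorem 4, states
that the resulting estimator is asymptotically normal.

Results of this type usually rest on the central limit theorem (CLT) of
Kojevnikov, Marmer and Song (2021), henceforth KMS, who carried the
$\psi$-dependence of Doukhan and Louhichi (1999) over to networks. Leung
(2022) derived $\psi$-dependence from approximate neighborhood
interference (ANI), and Leung and Loupos (2022) allowed nuisance functions
fitted by GNNs. Xiao and Sun (2025) and Wu and Xiao (2026) work in the same
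framework. The argument of ZFW bounds seven remainder terms and then
appeals to Lemmas A.2 and A.3 of KMS. Those lemmas use Stein's equation,
smoothing, and denseness coefficients defined through H\"older's
inequality.

Our contribution is a proof that needs none of this machinery. A
summability condition that ZFW impose in order to control remainders also
implies that \emph{any} $o(n)$ units can be deleted without changing the
limit. We delete those with large neighborhoods. Three one-line moment
bounds and a Taylor expansion then give the CLT (Lemma~\ref{lem}), and one
exact identity transfers it to the estimator. Beyond elementary facts, we
use only L\'evy's continuity theorem.

We do not prove Theorem 4 of ZFW verbatim, because it is false. Its
variance omits the effect of estimating the treated share, and is wrong
even for a difference in means of independent observations. Its proof also
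relies on conditions that are not among its hypotheses. These are bounded
working functions, a nondegenerate variance, a restriction on overfitting,
and independence of distant units under the law used for centering.
Finally, the dependence coefficients need a shift of index. We show by
example that none of these repairs can simply be omitted. Under the
repaired hypotheses, we also determine exactly when the printed conclusion
holds. Heterogeneous means, unbounded degrees, interference of unbounded
range and misspecified exposure mappings all remain allowed.

Most ingredients have precedents. The differential equation for the
characteristic function is the method of Stein (1972), Tikhomirov (1980)
and Bolthausen (1982). The same kinds of error terms occur in KMS and in
Chandrasekhar and Jackson (2016). Lee and Song (2019) treat a small set of
high-degree vertices separately under neighborhood dependence. The
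localization in Theorem~\ref{th:psi} follows Leung (2022) and
Propositions 2.3--2.4 of KMS, and the summability condition comes from
Leung and Loupos (2022). The correction for the treated share is familiar
from Sant'Anna and Zhao (2020). For product forms of the bias and their
link with bridge equations, see Ghassami et al.\ (2021) and Kallus et al.\
(2021). What we have not seen elsewhere is the use of summability and
deletion to eliminate the denseness coefficients. Our lemma does not
supersede the CLT of KMS, which allows unbounded variables and does not
assume this summability.

Section~2 treats identification and Section~3 states the main theorem.
Section~4 gives the counterexamples, and Section~5 concludes. The whole
proof of the main theorem is in Appendices A.2, A.3 and B.

\section{Setup and Identification}

\subsection{Setup}

Units $1,\dots,n$ are linked by an undirected network $\bA$ with path
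distance $\ell$. Let $N(i,s)=\{j:\ell(i,j)\le s\}$, and let $\ell(H,H')$
be the least distance between two sets of units. Write
$\Pn x=n^{-1}\sum_i x_i$ and $x_H=(x_i)_{i\in H}$. The symbol $\lesssim$
hides a constant that does not depend on $n$ or on the units involved.

The treatment vector is $\bD\in\{0,1\}^n$, and the potential outcomes are
$Y_{it}(\bd)$ for $t=0,1$. Put $\Delta Y_i(\bd)=Y_{i1}(\bd)-Y_{i0}(\bd)$
and $\Delta Y_i=\Delta Y_i(\bD)$. We observe covariates $\bX$, negative
control outcomes $W_i$ and negative control exposures $Z_i$, but not the
confounders $\mathbf U$. Fix a level $g$ of the exposure
$G_i=G(i,\bD_{-i},\bA)$, and set
\[
T_i=\mathbf 1\{G_i=g,\ D_i=1\},\qquad V_i=\mathbf 1\{G_i=g,\ D_i=0\}.
\]
The average direct effect on the treated is
\[
\tau_{ADT}=\frac1n\sum_i
E[Y_{i1}(1,\bD_{-i})-Y_{i1}(0,\bD_{-i})\mid T_i=1].
\]
For working functions $h_i=h_i(W_i,\bX,\bA)$ and $q_i=q_i(Z_i,\bX,\bA)$,
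put $R_i=\Delta Y_i-h_i$. Outcomes and working functions are square
integrable. The doubly robust estimand is
\[
\tau^{dr}=\frac1n\sum_i\frac{E[(T_i-q_iV_i)R_i]}{ET_i}.
\]

\subsection{Identification with double negative controls}

Let $\cU=\sigma(\mathbf U,\bX,\bA)$, and suppose that
$\pi_{id}=P(G_i=g,D_i=d\mid\cU)>0$ for $d=0,1$. Write $E_{id}$ for
expectation given $G_i=g$, $D_i=d$ and $\cU$. The gap in untreated trends
is
\[
\delta_i=E_{i1}\Delta Y_i(0,\bD_{-i})-E_{i0}\Delta Y_i(0,\bD_{-i}).
\]

\begin{assumption}[Latent parallel trends]\label{as:pt}
$\beta_n:=n^{-1}\sum_iE[\delta_i\mid T_i=1]=0$.
\end{assumption}

\begin{assumption}[No anticipation]\label{as:na}
$Y_{i0}(\bd)$ does not depend on $\bd$.
\end{assumption}

\begin{assumption}[Negative controls]\label{as:nc}
Given $(G_i,\cU)$, $W_i\perp D_i$. Given $(D_i,G_i,\cU)$,
$Z_i\perp\Delta Y_i$ and $Z_i\perp W_i$.
\end{assumption}

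ZFW print the condition $\Pn\delta=0$, which is not enough (Example~6).
Their proofs use $\delta_i=0$ for every $i$, which implies
Assumption~\ref{as:pt}.

Call $h$ an \emph{outcome bridge} if $E_{i0}R_i=0$ for all $i$, and call
$q$ a \emph{treatment bridge} if $E_{i0}q_i=\pi_{i1}/\pi_{i0}$ for all
$i$. Say that $Z$ is \emph{complete for} $W$ if
$E[V_if(W_i,\bX,\bA)\mid Z_i,\bX,\bA]=0$ forces a square integrable $f$ to
vanish almost surely. Completeness of $W$ for $Z$ is defined by exchanging
the two.

\begin{theorem}\label{th:id}
Let Assumptions \ref{as:na} and \ref{as:nc} hold.

(a) If $h$ is an outcome bridge or $q$ is a treatment bridge, then
$\tau^{dr}=\tau_{ADT}+\beta_n$. Hence $\tau^{dr}=\tau_{ADT}$ exactly when
Assumption~\ref{as:pt} holds.

(b) Outcome and treatment bridges solve, respectively,
\[
E[V_i(\Delta Y_i-h_i)\mid Z_i,\bX,\bA]=0,\qquad
E[T_i-q_iV_i\mid W_i,\bX,\bA]=0.
\]
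The first solution is unique if $Z$ is complete for $W$, and the second if
$W$ is complete for $Z$.
\end{theorem}

The cases $q=0$ and $h=0$ give the formulas in Theorems 1 and 2 of ZFW.
The general case gives their Proposition 1.

\section{Estimation and Inference}

In this section $\bA$ is fixed. The probability law may vary with $n$ and
may be a conditional law, for instance given $(\bZ,\bX,\bA)$. The same law
is used in all assumptions, means and variances.

\subsection{The doubly robust difference-in-differences estimator}

Let $\hat h_i$ and $\hat q_i$ be fitted values, from GNNs or any other
method. Put $\hat p=\Pn T$ and $p=E\hat p$. The estimator of ZFW is
\[
\hat\tau=\hat p^{-1}\,\Pn[(T-\hat qV)(\Delta Y-\hat h)],
\]
with $\hat\tau=0$ if $\hat p=0$. Define
\begin{gather*}
C_i=\frac{(T_i-q_iV_i)R_i}{p},\qquad \tau=E\,\Pn C,\qquad
\varphi_i=C_i-\frac{\tau T_i}{p},\\
\sigma_n=\Var(\sqrt n\,\Pn C),\qquad v_n=\Var(\sqrt n\,\Pn\varphi).
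\end{gather*}
ZFW assume that $(G_i,D_i)$ has the same distribution for all $i$, in
which case $\tau=\tau^{dr}$. We have no other use for that assumption. The
printed conclusion of their Theorem 4 is
\begin{equation}\label{printed}
\sigma_n^{-1/2}\sqrt n(\hat\tau-\tau)\overset{d}{\to}\mathcal N(0,1).
\end{equation}

\begin{assumption}[Rates]\label{as:rate}\
\begin{enumerate}
\item[(a)] $\Pn(\hat h-h)^2=o_P(1)$ and $\Pn(\hat q-q)^2=o_P(1)$.
\item[(b)] $\Pn[(\hat h-h)^2(\hat q-q)^2]=o_P(n^{-1})$.
\item[(c)] $\Pn[(T-qV)(\hat h-h)]=o_P(n^{-1/2})$.
\item[(d)] $\Pn[(\hat q-q)VR]=o_P(n^{-1/2})$.
\end{enumerate}
\end{assumption}

Parts (a)--(c) are those of ZFW. Their proof obtains (d) by treating
$\hat q_i-q_i$ as fixed and $V_iR_i$ as centered given $(\bZ,\bX,\bA)$.
Proposition~\ref{pr:d} covers that case. In general (d) does not follow
from the other assumptions (Example~2). Cao and Leung (2025) study
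conditions of this type for stable learners.

\subsection{Inference}

\begin{assumption}[Boundedness]\label{as:bd}
The $\Delta Y_i(\bd)$, $h_i$ and $q_i$ are uniformly bounded.
\end{assumption}

\begin{assumption}[Overlap]\label{as:ov}
$p$ is bounded away from zero.
\end{assumption}

\begin{assumption}[Locality]\label{as:loc}
For a fixed integer $K\ge1$: (a) $G_i$ is a function of $\bD_{N(i,K)}$;
(b) with $O_i=(D_i,h_i,q_i,(\Delta Y_i(\bd))_{\bd})$, the vectors $O_H$
and $O_{H'}$ are independent whenever $\ell(H,H')>K$.
\end{assumption}

\begin{assumption}[ANI]\label{as:ani}
Let $\bD_i^{(s)}$ agree with $\bD$ on $N(i,s)$, and elsewhere with a copy
$\bD'$ of $\bD$ that is independent of everything else. Then
$\theta_s=\max_iE|\Delta Y_i-\Delta Y_i(\bD_i^{(s)})|$ tends to zero as
$s\to\infty$, uniformly in $n$.
\end{assumption}

ZFW bound $h_i$ and $q_i$ only for variance estimation, and in place of
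Assumption~\ref{as:loc}(b) they require distant treatments to be
uncorrelated. The proof of their Theorem 3, however, uses bounded scores
and independence of distant localized scores.

\begin{definition}[$\psi$-dependence]
Let $\rho_s\ge0$ for $s=0,1,\dots,\infty$, with $\rho_0=1$ and
$\rho_\infty=0$. These numbers may depend on $n$. A uniformly bounded real
array $(x_i)$ is $\psi$-dependent with coefficients $\rho$ if
\begin{multline}\label{psi}
|\Cov(f(x_H),f'(x_{H'}))|\\
\lesssim\bigl(\|f\|_\infty\|f'\|_\infty+|H|\,\|f'\|_\infty\Lip f
+|H'|\,\|f\|_\infty\Lip f'\bigr)\rho_s
\end{multline}
uniformly over $s$, sets with $\ell(H,H')\ge s$, and bounded Lipschitz
$f,f'$. Lipschitz constants refer to the norm $\sum_j|x_j|$.
\end{definition}

As in ZFW, put $\tilde\theta_s=1$ for $s\le2K$ and
$\tilde\theta_s=\theta_{\lfloor s/2\rfloor}$ for $s>2K$.

\begin{theorem}\label{th:psi}
Under Assumptions \ref{as:bd}--\ref{as:ani}, each of the arrays
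$(\varphi_i)$, $(T_i)$, $(C_i)$ and $(V_iR_i)$ is $\psi$-dependent with
coefficients $\rho_s=\tilde\theta_{s-K-1}$.
\end{theorem}

Unless we say otherwise, $\rho$ denotes these coefficients. Let
\[
M(s)=\Bigl(\frac1n\sum_i|\{j:\ell(i,j)=s\}|^2\Bigr)^{1/2}.
\]

\begin{assumption}[Weak dependence]\label{as:wd}
(a) $\sum_{s=0}^{n-1}M(s)\rho_s=O(1)$. (b) For some integers $m=m_n\ge0$,
$n\rho_m\to0$ and $\Pn|N(\cdot,m)|=o(\sqrt n)$.
\end{assumption}

We can now state the main theorem. Write $\iota=\sqrt{-1}$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:rate}--\ref{as:wd}, we have $v_n=O(1)$,
$\sqrt n(\hat\tau-\tau)=\sqrt n\,\Pn\varphi+o_P(1)$, and
\begin{equation}\label{cf}
Ee^{\iota t\sqrt n(\hat\tau-\tau)}-e^{-v_nt^2/2}\to0
\quad\text{locally uniformly in }t.
\end{equation}
In particular, if $\liminf v_n>0$, then
\[
v_n^{-1/2}\sqrt n(\hat\tau-\tau)\overset{d}{\to}\mathcal N(0,1).
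\]
Assumptions \ref{as:loc} and \ref{as:ani} may be replaced by
$\psi$-dependence of $(\varphi_i)$ and $(T_i)$ with any coefficients that
satisfy Assumption~\ref{as:wd}.
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{as:rate}--\ref{as:wd} hold, with
$\liminf\sigma_n>0$.

(a) The printed conclusion \eqref{printed} holds if and only if
$v_n/\sigma_n\to1$. This is the case when $\tau\to0$.

(b) It always holds for the estimator that divides by $p$ instead of
$\hat p$.
\end{corollary}

\begin{remark}[Conditioning]\upshape
ZFW bound dependence given $\mathcal F=\sigma(\bZ,\bX,\bA)$ but center
unconditionally. Suppose that our assumptions hold almost surely given
$\mathcal F$, and let $\tau_{\mathcal F}$ and $v_{\mathcal F}$ be the
conditional versions of $\tau$ and $v_n$. By \eqref{cf} and bounded
convergence,
\[
Ee^{\iota t\sqrt n(\hat\tau-\tau)}
=E\exp\{\iota t\sqrt n(\tau_{\mathcal F}-\tau)-v_{\mathcal F}t^2/2\}+o(1).
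\]
This describes the unconditional distribution. It need not be normal,
because the dependence within $(\bZ,\bX)$ is unrestricted (Example~4).
\end{remark}

\subsection{Relation to the original conditions}

Assumption 3.6(b) of ZFW asks that, for some $m\to\infty$, some
$\varepsilon\in(0,1)$ and $k=1,2$,
\begin{equation}\label{old}
\frac{\sum_{s<n}c(s,m;k)\tilde\theta_s^{1-\varepsilon}}
{n^{k/2}\sigma_n^{2+k}}\to0,\qquad
\frac{n^{k/2}\tilde\theta_m^{1-\varepsilon}}{\sigma_n^{k}}\to0,\qquad
\sum_{s<n}M(s)\tilde\theta_s^{1-\varepsilon}=O(1).
\end{equation}
Here $c(s,m;k)\ge0$ is the denseness coefficient of KMS, an infimum over a
H\"older exponent. For comparison we need only two immediate consequences
of its definition:
\begin{equation}\label{cfacts}
c(0,m;k)=\Pn|N(\cdot,m)|^k,\qquad
c(s,m;k)\le M(s)\bigl(\Pn|N(\cdot,m)|^{2k}\bigr)^{1/2}.
\end{equation}

\begin{proposition}\label{pr:old}
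Suppose that Assumption~\ref{as:bd} and \eqref{old} hold, and that $(C_i)$
is $\psi$-dependent with coefficients $\rho$.

(a) If $\rho_s=\tilde\theta_s$, as ZFW assert, then
Assumption~\ref{as:wd} holds.

(b) If $\rho_s=\tilde\theta_{s-K-1}$, then Assumption~\ref{as:wd}(a)
implies Assumption~\ref{as:wd}(b). Both hold if degrees are bounded or if
$\tilde\theta_{s-K-1}\lesssim\tilde\theta_s^{1-\varepsilon}$ uniformly in
$s$.
\end{proposition}

Thus the shift is the only way in which Assumption~\ref{as:wd} asks more
than \eqref{old}. It costs nothing for geometric or polynomial
coefficients.

\begin{proposition}\label{pr:d}
Let Assumptions \ref{as:rate}(a) and \ref{as:bd}--\ref{as:wd} hold. If,
under the law in use, the $\hat q_i-q_i$ are nonrandom and uniformly
bounded and $E[V_iR_i]=0$ for all $i$, then Assumption~\ref{as:rate}(d)
holds.
\end{proposition}

\section{Counterexamples}

Unless we say otherwise, the network has no edges, $K=1$, $G$ is constant,
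there are no covariates, $W_i=Z_i=1$ and $Y_{i0}=0$. We take
$h_i=\hat h_i=0$ and $q_i=\hat q_i=1$. The $D_i$ are fair coins, the
$\epsilon_i$ and $\zeta$ are fair signs, and all are independent.

Examples 1--5 satisfy Assumptions 3.1--3.6 of ZFW and violate
\eqref{printed}. In each, outcomes are bounded, treatments are fair,
pairwise independent and independent of $(W_i,\bX)$, and
$\tilde\theta_s=\mathbf 1\{s\le2\}$. Without edges, \eqref{old} holds as
soon as $\sigma_n\gtrsim(\log n)^{-2}$.

\paragraph{Example 1 (The variance).}
Let $\Delta Y_i(\bd)=2d_i+\epsilon_i$. Fit constants by the moment
equations of ZFW, which here read $\Pn[V(\Delta Y-\hat h)]=0$ and
$\Pn[\hat qV-T]=0$. Both errors are $O_P(n^{-1/2})$, so all our
assumptions hold, and $\hat\tau$ is the difference in means. We have
$\tau=2$, $\varphi_i=2(2D_i-1)\epsilon_i$ and $C_i=\varphi_i+4D_i$. Hence
$v_n=4$ and $\sigma_n=8$, and the statistic in \eqref{printed} tends to
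$\mathcal N(0,1/2)$.

\paragraph{Example 2 (Overfitting and degeneracy).}
Let the $Z_i$ be independent uniform variables, so that a fitted function
of $Z_i$ can interpolate any values. Take $\Delta Y_i(\bd)=\epsilon_i$ and
$\hat q_i=1+n^{-1/4}\epsilon_i$. Then $\tau=0$ and $\sigma_n=v_n=4$, but
\[
\hat p\sqrt n\,\hat\tau=\sqrt n\,\Pn[(2D-1)\epsilon]-n^{1/4}\Pn V
\overset{p}{\to}-\infty.
\]
So Assumption~\ref{as:rate}(d) cannot be omitted. If instead
$\Delta Y_i(\bd)=\epsilon_i/\log n$ and $\hat q_i=1+n^{-1/2}\epsilon_i$,
then (d) holds and $\sigma_n=v_n=4/(\log n)^2$. The statistic tends to
$\mathcal N(-1/2,1)$, so the lower bound on the variance cannot be omitted
either.

\paragraph{Example 3 (Unbounded working functions).}
Let $\Delta Y_i(\bd)=0$ and $h_i=\hat h_i=W_i$. The $W_i$ are independent,
equal to $\pm\sqrt n$ with probability $1/(2n)$ each and to zero
otherwise. Then $\tau=0$ and $\sigma_n=v_n=4$, but
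$P(\hat\tau=0)\ge(1-1/n)^n\to e^{-1}$.

\paragraph{Example 4 (A common shock).}
Let $X_i=\zeta$ and $\Delta Y_i(\bd)=d_i\zeta$. Then $\tau=0$,
$\sigma_n=v_n=n+1$, and $\hat\tau=\zeta$ when $\hat p>0$. The statistic
tends to $\zeta$. Thus neither independent treatments nor independence of
units given $(\bZ,\bX,\bA)$ justifies unconditional centering.

\paragraph{Example 5 (The shift of index).}
Take $\kappa+1$ cliques of size $\kappa\ge3$. Join each two cliques by one
edge, in such a way that these edges form a perfect matching of the
$L=\kappa(\kappa+1)$ units. Add isolated units with
$\Delta Y_i(\bd)=\epsilon_i$ until $n=L^2$, and let $\kappa\to\infty$.
Given $\zeta$, assign treatments independently across cliques, and
uniformly within each clique $J$ subject to
$\prod_{j\in J}(-1)^{D_j}=\zeta$. For $i\in J$, let
$\Delta Y_i(\bd)=d_i\prod_{j\in J}(-1)^{d_j}$.

Assumption~\ref{as:loc}(b) holds. Indeed, if $\ell(H,H')>1$, no clique
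meets both sets. Since any two cliques are adjacent, one of the sets, say
$H'$, contains no whole clique. Then $\bD_{H'}$ is uniform given
$(\zeta,\bD_H)$.

A clique unit has $\kappa$ units at distance one and $2\kappa-2$ at
distance two, so $M(s)\le2$ for $s\le2$. For these $s$, \eqref{cfacts}
gives $c(s,m;k)\lesssim L^{k-1/2}=o(n^{k/2})$. On the cliques
$C_i=2D_i\zeta$, so $\tau=0$ and $\sigma_n=v_n\to5$. Hence \eqref{old}
holds. Yet $\sqrt n\,\hat\tau$ tends in distribution to $\zeta$ plus an
independent $\mathcal N(0,4)$ variable, which is not normal. Moreover
$\Cov(C_i,C_j)=1$ at distance three, although $\tilde\theta_3=0$. So
Theorem 3 of ZFW also fails as printed.

\paragraph{Example 6 (Averaged parallel trends).}
Let $n$ be even, $\mathbf U=\zeta$ and $s_i=(-1)^i\zeta$. Given $\zeta$,
draw independent Bernoulli variables $\eta_i$ with means $1/2+s_i/4$. Set
$D_i=\eta_i$ and $Y_{i1}(\bd)=s_i\eta_i$ for every $\bd$. Then
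$\delta_i=s_i$, so $\Pn\delta=0$. The function $h=0$ is an outcome bridge,
and the constant negative controls are trivially valid and complete.
However, $\tau_{ADT}=0$ while $\tau^{dr}=\beta_n=1/2$.

\section{Conclusion}

With the corrected variance and hypotheses, the estimator of ZFW is
asymptotically normal, and the proof is elementary. Summable dependence
lets us discard the few units with large neighborhoods, after which a
second-order expansion suffices. Lemma~\ref{lem} makes no reference to DID
and applies to other bounded network scores. Standard errors should be
based on $\varphi_i$ rather than $C_i-\tau$. Like ZFW, we assume the rates
of the fitted functions. We have not treated variance estimation or
indirect effects.

\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{th:id}}

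Assumption~\ref{as:nc} gives $E_{i1}h_i=E_{i0}h_i$ and
$E_{i0}[q_iR_i]=E_{i0}q_i\,E_{i0}R_i$. Hence, for \emph{all} $h$ and $q$,
\begin{equation}\label{mixed}
E[(T_i-q_iV_i)R_i\mid\cU]
=\pi_{i1}(E_{i1}\Delta Y_i-E_{i0}\Delta Y_i)
+(\pi_{i1}-\pi_{i0}E_{i0}q_i)\,E_{i0}R_i.
\end{equation}
The last product vanishes if either function is a bridge. By
Assumption~\ref{as:na},
\[
E_{i1}\Delta Y_i-E_{i0}\Delta Y_i
=E_{i1}[Y_{i1}(1,\bD_{-i})-Y_{i1}(0,\bD_{-i})]+\delta_i.
\]
Take expectations in \eqref{mixed}, divide by $ET_i$ and average to obtain
(a).

If $h$ is a bridge, \eqref{mixed} does not depend on $q$, so
$E[q_iV_iR_i]=0$ for every bounded $q$. If $q$ is a bridge, it does not
depend on $h$, so $E[(T_i-q_iV_i)h_i]=0$ for every bounded $h$. These are
the equations in (b). Completeness, applied to the difference of two
solutions, gives uniqueness. \hfill$\square$

\subsection{Proof of Theorem \ref{th:psi}}

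Each array has the form $x_i=u_i+w_i\Delta Y_i$, where $u_i$ and $w_i$ are
uniformly bounded functions of $O_{N(i,K)}$. For $s\le3K+1$ we have
$\rho_s=1$, and \eqref{psi} is trivial. For larger finite $s$, put
$r=\lfloor(s-K-1)/2\rfloor\ge K$, so that $\rho_s=\theta_r$. Let
\[
\bar x_i=u_i+w_iE_{\bD'}\Delta Y_i(\bD_i^{(r)}),
\]
where only $\bD'$ is integrated out. Then $\bar x_i$ is a function of
$O_{N(i,r)}$, and $E|x_i-\bar x_i|\lesssim\theta_r$.

If $\ell(H,H')\ge s$, the $r$-neighborhoods of $H$ and $H'$ are at
distance at least $s-2r>K$. So $\bar x_H$ and $\bar x_{H'}$ are
independent, and
\begin{align*}
\Cov(f(x_H),f'(x_{H'}))
={}&\Cov\bigl(f(x_H)-f(\bar x_H),\,f'(x_{H'})\bigr)\\
&+\Cov\bigl(f(\bar x_H),\,f'(x_{H'})-f'(\bar x_{H'})\bigr).
\end{align*}
The bound $|\Cov(\xi,\xi')|\le2\|\xi'\|_\infty E|\xi|$ now gives
\eqref{psi}. For $s=\infty$, let $s\to\infty$ and use
Assumption~\ref{as:ani}. \hfill$\square$

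\subsection{Proof of Theorem \ref{th:main}}

When $\hat p>0$, multiplying out gives
\begin{equation}\label{expand}
\begin{split}
\hat p(\hat\tau-\tau)=p\,\Pn\varphi
&+\Pn[V(\hat q-q)(\hat h-h)]\\
&-\Pn[(T-qV)(\hat h-h)]-\Pn[(\hat q-q)VR].
\end{split}
\end{equation}
The last three terms are $o_P(n^{-1/2})$ by
Assumption~\ref{as:rate}(b)--(d), with Cauchy--Schwarz for the first.

The arrays $(T_i)$ and $(\varphi_i)$ are $\psi$-dependent by
Theorem~\ref{th:psi}. This is the only use of Assumptions \ref{as:loc} and
\ref{as:ani}. Lemma~\ref{lem}, applied to $T_i-ET_i$, gives
$\Var\hat p=O(1/n)$, so $\hat p/p\to1$ in probability. Next apply it to
$\varphi_i-E\varphi_i$, noting that $E\,\Pn\varphi=0$. It gives $v_n=O(1)$
and
\[
Ee^{\iota t\sqrt n\,\Pn\varphi}-e^{-v_nt^2/2}\to0
\quad\text{locally uniformly in }t.
\]
In particular $\sqrt n\,\Pn\varphi=O_P(1)$, so dividing \eqref{expand} by
$\hat p$ yields $\sqrt n(\hat\tau-\tau)=\sqrt n\,\Pn\varphi+o_P(1)$. This
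proves \eqref{cf}. If $\liminf v_n>0$, replace $t$ by $t/\sqrt{v_n}$ and
apply L\'evy's continuity theorem. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

By \eqref{cf}, the statistic in \eqref{printed} has characteristic
function $\exp\{-t^2v_n/(2\sigma_n)\}+o(1)$. Also
$|\sqrt{v_n}-\sqrt{\sigma_n}|\le|\tau|p^{-1}(n\Var\hat p)^{1/2}
\lesssim|\tau|$. This proves (a). For (b), the expansion \eqref{expand}
shows that the estimator with denominator $p$ equals
$\Pn C+o_P(n^{-1/2})$. Apply Lemma~\ref{lem} to $C_i-EC_i$.
\hfill$\square$

\subsection{Proof of Proposition \ref{pr:old}}

The $\tilde\theta_s$ are uniformly bounded, so
$\tilde\theta_s\lesssim\tilde\theta_s^{1-\varepsilon}$. The third
condition in \eqref{old} therefore gives Assumption~\ref{as:wd}(a) in case
(a). It also does so in case (b) if
$\tilde\theta_{s-K-1}\lesssim\tilde\theta_s^{1-\varepsilon}$, or if
degrees are bounded, since then $M(s+K+1)\lesssim M(s)$.

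Whenever Assumption~\ref{as:wd}(a) holds, \eqref{var} below gives
$\sigma_n=O(1)$. Take $k=2$ in \eqref{old}, and keep only the term $s=0$
of the first condition. We obtain
\[
\Pn|N(\cdot,m)|^2=o(n),\qquad n\tilde\theta_m\to0.
\]
This settles case (a). In case (b), use the radius $m'=m+K+1$, for which
$n\rho_{m'}=n\tilde\theta_m\to0$. Any two units within distance $m'$ have
an intermediate unit within $m$ of the first and within $K+1$ of the
second. Hence
\[
\Pn|N(\cdot,m')|\le\Pn\bigl[|N(\cdot,m)|\,|N(\cdot,K+1)|\bigr]
\le\bigl(\Pn|N(\cdot,m)|^2\bigr)^{1/2}\sum_{s\le K+1}M(s)=o(\sqrt n),
\]
because $\rho_s=1$ for $s\le K+1$. \hfill$\square$

\subsection{Proof of Proposition \ref{pr:d}}

Put $e_i=\hat q_i-q_i$, and let $\rho_{ij}$ and $a_i$ be as in Appendix B.
By Theorem~\ref{th:psi} and \eqref{cov},
\[
E\bigl(\sqrt n\,\Pn[eVR]\bigr)^2
\lesssim\frac1n\sum_{i,j}|e_ie_j|\rho_{ij}
\lesssim\Pn[|e|a]\le(\Pn e^2)^{1/2}(\Pn a^2)^{1/2}\to0.
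\tag*{$\square$}
\]

\section{Lemmas}

Only one lemma is needed.

\begin{lemma}\label{lem}
Let $(x_i)$ be centered, uniformly bounded and $\psi$-dependent, with
coefficients that satisfy Assumption~\ref{as:wd}. Put
$S=n^{-1/2}\sum_ix_i$ and $v=\Var S$. Then $v=O(1)$, and
$Ee^{\iota tS}-e^{-vt^2/2}\to0$ locally uniformly in $t$.
\end{lemma}

\noindent{\bf Proof.}
Write $\rho_{ij}=\rho_{\ell(i,j)}$ and $a_i=\sum_j\rho_{ij}$. By
Minkowski's inequality, $(\Pn a^2)^{1/2}\le\sum_{s<n}M(s)\rho_s=O(1)$.
Apply \eqref{psi} to coordinates and to products of two coordinates,
truncated outside the range of the array. This gives
\begin{equation}\label{cov}
|Ex_ix_j|\lesssim\rho_{ij},\qquad
|\Cov(x_ix_j,x_kx_l)|\lesssim\rho_{ik}+\rho_{il}+\rho_{jk}+\rho_{jl},
\end{equation}
since the distance between $\{i,j\}$ and $\{k,l\}$ is one of the four
pairwise distances. Hence, for every set $H$,
\begin{equation}\label{var}
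\Var\Bigl(n^{-1/2}\sum_{i\in H}x_i\Bigr)
\lesssim\frac1n\sum_{i\in H}a_i\lesssim\Bigl(\frac{|H|}{n}\Bigr)^{1/2}.
\end{equation}
In particular $v=O(1)$. So far we have used only part (a) of
Assumption~\ref{as:wd}.

\medskip\noindent\emph{Step 1: delete the units with large neighborhoods.}
Let $\mu=\Pn|N(\cdot,m)|$ and $b=(\mu\sqrt n)^{1/2}$, so that $\mu/b\to0$
and $b/\sqrt n\to0$. At most $n\mu/b=o(n)$ units have $|N(i,m)|>b$. By
\eqref{var}, dropping their terms changes $S$ by $o(1)$ in $L^2$. It
therefore changes $v$ and $Ee^{\iota tS}$ by $o(1)$, locally uniformly in
$t$.

From now on all sums, including $S$, run over the remaining units, and $v$
is the variance of the new $S$. The number $n$ and the distances stay as
they were. Write $i\sim j$ if $\ell(i,j)\le m$. This relation is
symmetric, and each unit is related to at most $b$ units.

\medskip\noindent\emph{Step 2: three moment bounds.}
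Put
\[
S_i=n^{-1/2}\sum_{j:\,j\sim i}x_j,\qquad
Q=n^{-1/2}\sum_ix_iS_i=\frac1n\sum_{i\sim j}x_ix_j,
\]
where sums over pairs are ordered. By \eqref{psi} with $s=m$, by
\eqref{cov}, and by \eqref{var}, respectively,
\begin{align*}
|EQ-v|&\le\frac1n\sum_{i\not\sim j}|Ex_ix_j|\lesssim n\rho_m,\\
\Var Q&\lesssim\frac1{n^2}\sum_{i\sim j}\sum_{k\sim l}\rho_{ik}
\le\frac{b^2}{n^2}\sum_ia_i\lesssim\frac{b^2}{n},\\
n^{-1/2}\sum_iES_i^2&\lesssim n^{-3/2}\sum_{i\sim j}a_j
\lesssim\frac{b}{\sqrt n}.
\end{align*}
In the second line, the four terms of \eqref{cov} contribute equally by
symmetry. All three bounds tend to zero. In particular $E|Q-v|\to0$.

\medskip\noindent\emph{Step 3: one Taylor expansion.}
Let $\chi(t)=Ee^{\iota tS}$, with $t$ in a fixed bounded interval around
zero. We have
\[
\bigl|e^{\iota tS}-e^{\iota t(S-S_i)}-\iota tS_ie^{\iota tS}\bigr|
=|1-e^{-\iota tS_i}-\iota tS_i|\le t^2S_i^2/2.
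\]
The real and imaginary parts of $e^{\iota t(S-S_i)}$ depend on at most $n$
coordinates, all farther than $m$ from $i$. Their Lipschitz constants are
at most $|t|/\sqrt n$. So \eqref{psi} gives
$|E[x_ie^{\iota t(S-S_i)}]|\lesssim\sqrt n\,\rho_m$. Together with Step 2,
this yields, uniformly in $t$,
\[
\chi'(t)=\frac{\iota}{\sqrt n}\sum_iE[x_ie^{\iota tS}]
=-tE[Qe^{\iota tS}]+O\Bigl(n\rho_m+\frac b{\sqrt n}\Bigr)
=-tv\chi(t)+o(1).
\]
Since $v=O(1)$, the derivative of $e^{vt^2/2}\chi(t)$ tends to zero
uniformly on the interval. This function equals one at $t=0$, and the
lemma follows. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Bolthausen, E. (1982). On the central limit theorem for stationary
mixing random fields. \emph{Annals of Probability} 10, 1047--1050.
\item Cao, J. and Leung, M. P. (2025). Neighborhood stability in
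double/debiased machine learning with dependent data. arXiv:2511.10995.
\item Chandrasekhar, A. G. and Jackson, M. O. (2016). A network formation
model based on subgraphs. arXiv:1611.07658.
\item Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024).
Semiparametric proximal causal inference. \emph{Journal of the American
Statistical Association} 119, 1348--1359.
\item Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition
and applications to moment inequalities. \emph{Stochastic Processes and
their Applications} 84, 313--342.
\item Egami, N. and Tchetgen Tchetgen, E. (2024). Identification and
estimation of causal peer effects using double negative controls for
unmeasured network confounding. \emph{Journal of the Royal Statistical
Society, Series B} 86, 487--511.
\item Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E.
(2021). Minimax kernel machine learning for a class of doubly robust
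functionals with application to proximal causal inference.
arXiv:2104.02929.
\item Kallus, N., Mao, X., Uehara, M., et al. (2021). Causal inference
under unmeasured confounding with negative controls: a minimax learning
approach. arXiv:2103.14029.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for
network dependent random variables. \emph{Journal of Econometrics} 222,
882--908.
\item Lee, J. H. and Song, K. (2019). Stable limit theorems for empirical
processes under conditional neighborhood dependence. \emph{Bernoulli} 25,
1189--1224.
\item Leung, M. P. (2022). Causal inference under approximate neighborhood
interference. \emph{Econometrica} 90, 267--293.
\item Leung, M. P. and Loupos, P. (2022). Graph neural networks for causal
inference under network confounding. arXiv:2211.07823.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying
causal effects with proxy variables of an unmeasured confounder.
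\emph{Biometrika} 105, 987--993.
\item Sant'Anna, P. H. C. and Zhao, J. (2020). Doubly robust
difference-in-differences estimators. \emph{Journal of Econometrics} 219,
101--122.
\item Stein, C. (1972). A bound for the error in the normal approximation
to the distribution of a sum of dependent random variables.
\emph{Proceedings of the Sixth Berkeley Symposium} 2, 583--602.
\item Tikhomirov, A. N. (1980). On the convergence rate in the central
limit theorem for weakly dependent random variables. \emph{Theory of
Probability and its Applications} 25, 790--809.
\item Wu, P. and Xiao, Z. (2026). Causal mediation analysis for network
data with graph neural network. arXiv:2608.13274.
\item Xiao, Z. and Sun, K. (2025). Difference-in-differences under network
interference. arXiv:2509.24259.
\item Zhang, Z., Fu, L. and Wang, D. (2026). Difference-in-differences
using double negative controls and graph neural networks for unmeasured
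network confounding. arXiv:2601.00603, version of January 2026.
\end{list}

\end{document}
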